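\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\iid}{\overset{\mathrm{iid}}{\sim}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The cost of predictive resampling with Gaussian copulas\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A martingale posterior is sampled by imputing observations until the predictive distribution $P_N$ is close to its limit $P_\infty$. For the multivariate Gaussian copula update of Fong, Holmes and Walker, the error in the distribution function has a bound that is free of the dimension $d$. We show that this cannot be extended to total variation, and we find the sharp replacement. For a fixed bandwidth $\rho$ and weights $\alpha_i\sim a/i$, the distance falls from $1$ to $0$ at
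$$
\log N=\tfrac d2\log\tfrac1{1-\rho^2}+\sqrt{(\rho^2-\rho^4/2)\,d\log d}
$$
as $d\to\infty$, with a Gaussian profile in a window of order $\sqrt d$, whatever the data. For conditional copula regression with standard normal imputed covariates, we obtain the limit law of the posterior at high-dimensional or outlying test points. It is a smoothed Bolthausen--Sznitman flow. Below an explicit exponential threshold, the posterior does not contract with the sample size, yet a sampler truncated there reports no uncertainty. Finally, the recursive density estimator itself, for a given ordering of the data, needs at least $(1-\rho^2)^{-d/2+o(d)}$ observations to be consistent in total variation, for every sequence of true densities.\\

\noindent Keywords: Copula; Cutoff; High dimensions; Martingale posterior; Predictive inference
\end{abstract}

\section{Introduction}\label{sec:intro}

A martingale posterior is defined through an infinite imputed population, but it is computed from a finite one. Given a predictive distribution $P_n$ fitted to $n$ observations, \citet{FHW} draw $\Y_{n+1}\sim P_n$, update to $P_{n+1}$, and continue. The limit $P_\infty$ is a posterior draw, and in practice it is replaced by $P_N$ for some large $N$. In this scheme, known as \textit{predictive resampling}, the truncation point $N$ plays the part that the mixing time plays in Markov chain Monte Carlo. In this paper, we determine how large it has to be.

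The main nonparametric construction of \citet{FHW} extends the Gaussian copula update of \citet{Hahn} to $\mathbb{R}^d$, at a cost per step that is linear in $d$. Their Proposition~1 shows that the distribution function satisfies $P_N(\y)-P_\infty(\y)=\mathcal{O}_p(N^{-1/2})$, with constants that do not involve $d$. In their Section~5.1.3, the $L_1$ diagnostic for the density settles within 5000 steps in two dimensions, as it did in one, and this is read as a sign that the rate of convergence is free of the dimension.\footnote{Numbering refers to the version arXiv:2103.15671.} If that were so, we would have a nonparametric posterior on high-dimensional densities that is almost free to sample.

We show that the dimension-free bound, while correct, cannot be strengthened in this way. Fix the bandwidth $\rho$, take weights $\alpha_i\sim a/i$, and write
$$
I=-\tfrac12\log(1-\rho^2)
$$
for the mutual information of the bivariate Gaussian copula. Our first result is a cutoff as $d\to\infty$: $P_N$ and $P_\infty$ are nearly singular until $\log N$ has passed $dI$ by an explicit multiple of $\sqrt{d\log d}$, and they then merge along a Gaussian profile. The law of the distance does not depend on the data. By contrast, the Dirichlet process mixture that motivates the update needs a number of steps that is nearly linear in $d$, on average over data from that model.

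The difficulty also affects a single conditional probability. In the conditional method for regression, with standard normal imputed covariates, a high-dimensional test point is left untouched for exponentially many steps, and is then moved by a Poisson process of updates. We identify the limit, which has the same jump measure as the coalescent of \citet{BS}. For sample sizes up to $e^{bd}$ with $b<I$, the other recommended ways of imputing covariates give degenerate answers. With Gaussian covariates, the Bayesian bootstrap gives no uncertainty at a new point and maximal uncertainty at an observed one. The joint method concludes, for any data, that the response is nearly a function of the covariates. The same exponent $I$ also gives a lower bound on the number of real observations that the density estimator needs, and this bound holds at every true density.

In Section~\ref{sec:framework}, we set out the update and discuss related work. In Section~\ref{sec:theory}, we state the results for density estimation, regression and frequentist consistency. Section~\ref{sec:discussion} discusses their scope, and Appendix~\ref{app} contains the proofs.

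\section{Predictive resampling with the multivariate copula update}\label{sec:framework}

\subsection{The update in normal scores}

Write $\gamma$ for the standard normal distribution on $\mathbb{R}^d$, $\Phi$ for the univariate normal distribution function, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The starting density, $p_0$ or $p_n$, is always a product of strictly positive conditional densities $p(y^j\mid y^{1:j-1})$, and is otherwise arbitrary. In particular, $p_n$ may be an average over orderings of the data. The normal scores $\z_i(\y)$ of a point $\y$ have coordinates
$$
z_i^j(\y)=\Phi^{-1}(u_i^j),\qquad u_i^j=P_i(y^j\mid y^{1:j-1}),
$$
so $\z_i(\Y)\sim\gamma$ when $\Y\sim P_i$. In these coordinates, the product of $d$ Gaussian copula densities with correlation $\rho$ is the symmetric kernel
$$
k(\z,\xi)=\prod_{j=1}^d\frac{\mathcal{N}(\xi^j\mid\rho z^j,1-\rho^2)}{\mathcal{N}(\xi^j\mid0,1)},\qquad \int k(\z,\xi)\,d\gamma(\xi)=1.
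$$
We use the same letter for the kernel in fewer dimensions. The update of \citet[Section~4.3.1]{FHW} is
\begin{equation}\label{eq:update}
p_i(\y)=\left[1-\alpha_i+\alpha_i\,k\{\z_{i-1}(\y),\xi_i\}\right]p_{i-1}(\y),\qquad \xi_i=\z_{i-1}(\Y_i).
\end{equation}
They show that each leading marginal $p_i(y^{1:j})$ follows the same update in dimension $j$, and that
\begin{equation}\label{eq:cdf}
u_i^j=(1-w_i^j)\,u_{i-1}^j+w_i^j\,H_\rho\{u_{i-1}^j,\Phi(\xi_i^j)\},\qquad w_i^j=\omega_i\{k(z_{i-1}^{1:j-1},\xi_i^{1:j-1})\},
\end{equation}
where
$$
\omega_i(k)=\frac{\alpha_ik}{1-\alpha_i+\alpha_ik},\qquad H_\rho(u,v)=\Phi\left\{\frac{\Phi^{-1}(u)-\rho\,\Phi^{-1}(v)}{\sqrt{1-\rho^2}}\right\}.
$$
The function $H_\rho$ increases in $u$, and $\int_0^1H_\rho(u,v)\,dv=u$. Under predictive resampling, $\xi_{n+1},\xi_{n+2},\ldots\iid\gamma$. We make the following assumption throughout.

\begin{assumption}
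The weights $\alpha_i\in(0,1/2]$ do not depend on $d$, and $i\alpha_i\to a\in(0,\infty)$. Except in Section~\ref{sec:freq}, the bandwidth $\rho\in(0,1)$ is fixed.
\end{assumption}

This covers the recommended weights $\alpha_i=(2-1/i)/(i+1)$, for which $a=2$, and those in the consistency theorem of \citet{FHW}. In each fixed dimension, $P_N$ converges almost surely in total variation to a limit $P_\infty$ with density $p_\infty$. This follows from a standard entropy bound, which we include as Lemma~\ref{lem:limit}; our concern is the time that it takes. Several results assume that the sample size $n=n_d\geq1$ satisfies
\begin{equation}\label{eq:small}
\frac{dI-\log n}{\sqrt{dI}}\to\infty\quad\text{as }d\to\infty.
\end{equation}
For fixed $\rho$, this holds whenever $n\leq e^{bd}$ for some $b<I$.

\subsection{Related work}

Earlier results on the convergence of these recursions are upper bounds. Building on \citet{Berti}, \citet[Theorem~5]{FHW} prove convergence in total variation for $d=1$ and $\rho<1/\sqrt3$, and conjecture it in general. \citet{Garelli} obtain it for other copulas under summability of the weights or boundedness of the copula densities, and \citet{Huk} give a root-$N$ bound for the univariate distribution function. \citet{FongYiu} use a predictive central limit theorem to correct for truncation in parametric models. Recently, \citet{Liu} proved convergence in total variation for a moment-matched version of the conditional method, in fixed dimension and with compactly supported covariates. We know of no earlier lower bound on the number of steps in terms of the dimension.

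Thresholds at the exponential of an information quantity are familiar for averages of independent kernels. They appear in channel resolvability \citep{Han}, in importance sampling \citep{Chatterjee} and in sums of random exponentials \citep{BenArous}. Closest to our setting, \citet{Biroli} describe the transitions of the ordinary kernel density estimator when $\log n$ is proportional to $d$. The leading term $dI$ below has the same origin, and we borrow from this literature the idea of truncating the log kernel under its tilted law. The update \eqref{eq:update} is not an independent average, however: it multiplies its factors, and each step changes the coordinates in which the next kernel is evaluated.

We use three other known ideas. The first is the Hellinger process \citep[Chapters~IV and~V]{JS}. The second is the construction of flows of bridges by \citet{BLG}. The third is the stability argument of \citet{YW}, which \citet{FuLi} extended to equations with monotone jumps. Lower bounds that hold at every density are classical for kernel estimators \citep{DG}.

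\section{Theory}\label{sec:theory}

\subsection{A cutoff for copula density estimation}

Let $\sigma^2=\rho^2-\rho^4/2$, and measure the truncation point on the scale
$$
t_d(N)=\frac{\log N-dI-\sigma\sqrt{d\log d}}{\rho^2\sqrt{d/2}}.
$$

\begin{theorem}\label{thm:cutoff}
Under predictive resampling with the update \eqref{eq:update}, the law of $\|P_N-P_\infty\|$ is the same for all $n\leq N$ and all $p_n$. As $d\to\infty$,
$$
\sup_{N\geq1}E\Big|\,\|P_N-P_\infty\|-\Phi\{-t_d(N)\}\Big|\to0.
$$
\end{theorem}

To reach any fixed accuracy in $(0,1)$, it is thus necessary and sufficient to take
$$
N=(1-\rho^2)^{-d/2}\exp\left\{\sigma\sqrt{d\log d}+\mathcal{O}(\sqrt d)\right\}.
$$
The constant $a$ plays no part. The proof also locates the error. Inside the window, and in probability under $P_N$, the ratio $p_\infty(\y)/p_N(\y)$ is close to $1$ where $|\z_N(\y)|^2<d+t_d(N)\sqrt{2d}$ and close to $0$ elsewhere.

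The next result gives a bound in finite dimension, and describes the output of a sampler that is stopped early. For $\nu\in(0,1)$, let
$$
q_\nu=\left\{\frac{(1-\rho^2)^{1-\nu}}{1-(1-\nu)\rho^2}\right\}^{1/2}<1.
$$

\begin{proposition}\label{prop:early}
Under predictive resampling with the update \eqref{eq:update}, the following hold.
\begin{enumerate}[\upshape(a)]
\item For all $d$, all $M>N\geq n$ and all $\nu\in(0,1)$,
$$
E\|P_N-P_\infty\|\geq1-\exp\Big\{-\sum_{i=N+1}^M\left(\nu\alpha_i-q_\nu^d\,\alpha_i^\nu\right)\Big\}.
$$
\item Let $d\to\infty$ and $n\leq N\leq e^{bd}$, where $0<b<I-\rho^2/2$. For any sequence of test points $\y$,
$$
p_N(\y)=\{1+o_p(1)\}\,p_n(\y)\prod_{i=n+1}^N(1-\alpha_i).
$$
\end{enumerate}
\end{proposition}

In case (b), independent posterior samples at a test point agree with each other. For the recommended weights and large $n$, they are all close to $(n/N)^2p_n(\y)$, although their expectation is $p_n(\y)$. The diagnostic $|p_N(\y)-p_n(\y)|$ therefore levels off once $N$ is a moderate multiple of $n$, long before the cutoff.

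\begin{example}
Take the recommended weights, $\rho=0.9$ and $d=32$, the largest dimension in Table~1 of \citet{FHW}. Then $e^{dI}\approx3.5\times10^{11}$. For $\nu=4/5$ we have $q_\nu^{32}<0.0833$. Over $6000<i\leq10^5$ we have $\sum\alpha_i>5.62$ and $\sum\alpha_i^\nu<37.5$, and the summands in (a) are positive for $i\leq6000$. Hence $E\|P_N-P_\infty\|>0.74$ for every $N\leq6000$. This includes the default $N=n+5000$ for any dataset with $n\leq1000$.
\end{example}

The exponential cost is not shared by the Bayesian model from which the update is derived.

\begin{proposition}\label{prop:dp}
Let $P_N$ be the exact posterior predictive of the mixture $f_G(\y)=\int\mathcal{N}(\y\mid\theta,\mathrm{Id})\,dG(\theta)$, where $G$ is a Dirichlet process with precision $1$ and base measure $\mathcal{N}(0,\tau^{-1}\mathrm{Id})$. If the data are drawn from this model, then for $N\geq2$,
$$
E\|P_N-P_\infty\|\leq C\sqrt{d/N}\,\log N,
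$$
where the expectation includes the data and $C$ depends only on $\tau$.
\end{proposition}

\subsection{Limit laws for conditional copula regression}

We now take covariates $\x\in\mathbb{R}^d$ with bandwidth $\rho$, and a scalar response with fixed bandwidth $\rho_y\in(0,1)$. Predictive resampling with the conditional method \citep[Section~4.4.2]{FHW} gives $P_N(y\mid\x)=\B_{n,N}\{P_n(y\mid\x)\}$, where $\B_{n,N}(u)=U_N$ is computed from $U_n=u$ by
\begin{equation}\label{eq:chain}
U_i=(1-W_i)\,U_{i-1}+W_i\,H_{\rho_y}(U_{i-1},V_i),\qquad V_i\iid\mathcal{U}[0,1].
\end{equation}
Here $W_i=\omega_i\{k(\x,\X_i)\}$, and the imputed covariates $\X_i$ are independent of the uniform variables. As $U_i$ is a bounded martingale, we may take $N=\infty$. The random distribution function $\B_{n,N}$ carries all the posterior uncertainty at $\x$, and there is none when it is the identity.

\begin{definition}\label{def:flow}
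Take a Poisson process of points $(t,w,v)$ in $[0,T]\times(0,1)^2$ with intensity $dt\,w^{-2}dw\,dv$. Let $\B_T^{\epsilon}$ be the result of applying the maps $u\mapsto(1-w)u+wH_{\rho_y}(u,v)$, in order of time, for the points with $w>\epsilon$. We define $\B_T^*(u)$ as the limit in probability of $\B_T^\epsilon(u)$ as $\epsilon\to0$.
\end{definition}

With $\ind(v\leq u)$ in place of $H_{\rho_y}(u,v)$, this is the flow of bridges that \citet{BLG} associate with the Bolthausen--Sznitman coalescent. We first impute the covariates from $\gamma$, which is the natural choice after standardization; \citet{Liu} also suggest a Gaussian design on $\mathbb{R}^d$. Define
\begin{equation}\label{eq:mus}
\mu(\x)=dI+\tfrac12\rho^2(|\x|^2-d),\qquad s(\x)^2=\rho^2(1-\rho^2)|\x|^2+\tfrac12\rho^4d.
\end{equation}

\begin{theorem}\label{thm:flow}
The limit $\B_T^*(u)$ exists and has mean $u$, and its variance is positive for $T>0$ and $u\in(0,1)$. Let $\X_{n+1},\X_{n+2},\ldots\iid\gamma$, and consider any sequence of $(d,\x,n,N)$ with $1\leq n\leq N\leq\infty$ such that
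$$
d+|\x|^2\to\infty,\qquad\frac{\log n-\mu(\x)}{s(\x)}\to t_0,\qquad\frac{\log N-\mu(\x)}{s(\x)}\to t_1,
$$
where $t_0,t_1\in[-\infty,\infty]$. Then the finite-dimensional distributions of $\B_{n,N}$ converge to those of
$$
\B_T^*,\qquad T=a\{\Phi(t_1)-\Phi(t_0)\}.
$$
\end{theorem}

All the uncertainty at $\x$ is thus created while $\log i=\mu(\x)+\mathcal{O}\{s(\x)\}$. If the sample size lies below this window, the posterior tends to $\B_a^*$, which does not depend on $n$. If the truncation point also lies below it, the sampler returns the identity. The theorem covers outlying points in fixed dimension too, where it shows that $\exp[\{1+o(1)\}\rho^2|\x|^2/2]$ steps are needed. For this design, the exponential growth in $d$ and $|\x|^2$ of the constant in Proposition~2 of \citet{FHW} is therefore unavoidable.

Their default is instead to impute the covariates by the Bayesian bootstrap, that is by a P\'olya urn started at $\X_{1:n}$. In low dimensions they find little sensitivity to this choice, except at outlying points. In high dimensions it changes the answer completely, even at typical points.

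\begin{proposition}\label{prop:bb}
Let $\X_{1:n}\iid\gamma$, assume \eqref{eq:small}, and impute the covariates by the Bayesian bootstrap. Fix $u\in(0,1)$.
\begin{enumerate}[\upshape(a)]
\item At an independent test point $\x\sim\gamma$, we have $\B_{n,\infty}(u)\to u$ in probability.
\item At the observed point $\x=\X_1$, the variable $\B_{n,\infty}(u)$ converges in distribution to $\mathrm{Bernoulli}(u)$.
\end{enumerate}
\end{proposition}

These are the least and the most dispersed laws on $[0,1]$ with mean $u$.

\subsection{Joint copula regression}

The joint method applies \eqref{eq:update} to $(\x,y)$, with the response last and bandwidth $\rho_y$ in that coordinate. For a distribution $P$ of $(\X,Y)$, we measure the noise in the response by
$$
D(P)=E\left|P_n(Y\mid\X)-P_n(Y'\mid\X)\right|,
$$
where $(\X,Y)\sim P$, and $Y'$ is a conditionally independent copy of $Y$ given $\X$. The fitted predictive always has $D(P_n)=1/3$, and $D(P)=0$ exactly when $Y$ is a function of $\X$.

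\begin{theorem}\label{thm:joint}
Assume \eqref{eq:small}. Under predictive resampling with the joint method, $E\{D(P_\infty)\}\to0$ uniformly in $p_n$.
\end{theorem}

The posterior therefore attributes almost all the residual noise to the covariates, even when $Y$ and $\X$ are independent under $P_n$. This is a property of the exact martingale posterior, so a longer simulation does not remove it.

\subsection{Frequentist consistency in growing dimension}\label{sec:freq}

We now run \eqref{eq:update} from $p_0$ on data $\Y_{1:n}\iid f_0$. Both densities may depend on $d$.

\begin{theorem}\label{thm:freq}
Let $\rho=\rho_d\in(0,1)$ be deterministic, and suppose that $n\to\infty$ and \eqref{eq:small} holds. Then
$$
\liminf_{d\to\infty}\ \inf_{p_0,f_0}E\|P_n-F_0\|\geq2-\sqrt3.
$$
\end{theorem}

This is a bound for the easiest $f_0$, and it applies even when $p_0=f_0$. It concerns a single ordering of the data and a bandwidth chosen in advance. In practice, one averages over a few orderings and selects $\rho$ from the data. The last result shows that this still leaves a superpolynomial cost, under the bounded ratio condition of \citet[Theorem~7]{FHW}. A superscript $1$ denotes the first marginal.

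\begin{proposition}\label{prop:tuned}
Fix $B<\infty$ and an integer $M\geq1$, and suppose that $f_0\leq Bp_0$. Let $\bar P_n^\rho$ be the average of the estimates with common bandwidth $\rho$ over any $M$ orderings of the data. If $n\to\infty$ and $\log n=o(d^{1/7})$, then with probability at least $1-2B/n$,
$$
\inf_{0<\rho<1}\|\bar P_n^\rho-F_0\|\geq\|P_0^1-F_0^1\|-o(1).
$$
\end{proposition}

If $f_0/p_0$ depends only on the first coordinate, the right-hand side is $\|P_0-F_0\|-o(1)$. No choice of $\rho$ then improves on the initial guess.

\section{Discussion}\label{sec:discussion}

Our results separate two kinds of question that can be put to a copula martingale posterior. Values of the distribution function, and leading marginals of fixed dimension, can be sampled in a number of steps that does not grow with $d$. For the joint density, and for the conditional distributions of Theorem~\ref{thm:flow}, the number of steps is exponential. Because the sampler can look stable well before it has converged, we suggest comparing $\log N$ with $dI$, or with $\mu(\x)$ in regression, before relying on a convergence plot.

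The sharp results require a fixed bandwidth shared by the $d$ coordinates. They do not cover kernels that act on a few coordinates at a time, which may be a way to avoid the cost. The frequentist bounds give necessary sample sizes only. We have not shown that $e^{dI+o(d)}$ observations suffice, and we do not claim that the exponent $1/7$ is optimal.

\begin{thebibliography}{99}
\bibitem[Ben Arous et al.(2005)]{BenArous} Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. \textit{Probab. Theory Related Fields}, 132:579--612.
\bibitem[Berti et al.(2013)]{Berti} Berti, P., Pratelli, L. and Rigo, P. (2013). Exchangeable sequences driven by an absolutely continuous random measure. \textit{Ann. Probab.}, 41:2090--2102.
\bibitem[Bertoin and Le Gall(2003)]{BLG} Bertoin, J. and Le Gall, J.-F. (2003). Stochastic flows associated to coalescent processes. \textit{Probab. Theory Related Fields}, 126:261--288.
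\bibitem[Biroli and M\'ezard(2024)]{Biroli} Biroli, G. and M\'ezard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.
\bibitem[Bolthausen and Sznitman(1998)]{BS} Bolthausen, E. and Sznitman, A.-S. (1998). On Ruelle's probability cascades and an abstract cavity method. \textit{Comm. Math. Phys.}, 197:247--276.
\bibitem[Chatterjee and Diaconis(2018)]{Chatterjee} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \textit{Ann. Appl. Probab.}, 28:1099--1135.
\bibitem[Devroye and Gy\"orfi(1985)]{DG} Devroye, L. and Gy\"orfi, L. (1985). \textit{Nonparametric Density Estimation: The $L_1$ View}. Wiley.
\bibitem[Fong et al.(2023)]{FHW} Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. \textit{J. R. Stat. Soc. B}, 85:1357--1391.
\bibitem[Fong and Yiu(2024)]{FongYiu} Fong, E. and Yiu, A. (2024). Asymptotics for parametric martingale posteriors. arXiv:2410.17692.
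\bibitem[Fu and Li(2010)]{FuLi} Fu, Z. and Li, Z. (2010). Stochastic equations of non-negative processes with jumps. \textit{Stochastic Process. Appl.}, 120:306--330.
\bibitem[Garelli et al.(2024)]{Garelli} Garelli, S., Leisen, F., Pratelli, L. and Rigo, P. (2024). Asymptotics of predictive distributions driven by sample means and variances. arXiv:2403.16828.
\bibitem[Hahn et al.(2018)]{Hahn} Hahn, P. R., Martin, R. and Walker, S. G. (2018). On recursive Bayesian predictive distributions. \textit{J. Amer. Statist. Assoc.}, 113:1085--1093.
\bibitem[Han and Verd\'u(1993)]{Han} Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \textit{IEEE Trans. Inform. Theory}, 39:752--772.
\bibitem[Huk et al.(2024)]{Huk} Huk, D., Zhang, Y., Steel, M. and Dutta, R. (2024). Quasi-Bayes meets vines. arXiv:2406.12764.
\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod, J. and Shiryaev, A. N. (2003). \textit{Limit Theorems for Stochastic Processes}. Springer, 2nd edition.
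\bibitem[Kallenberg(2002)]{Kallenberg} Kallenberg, O. (2002). \textit{Foundations of Modern Probability}. Springer, 2nd edition.
\bibitem[Liu et al.(2026)]{Liu} Liu, P., Yiu, A. and Fong, E. (2026). Recursive moment updates for scalable Bayesian nonparametric regression. arXiv:2610.33388.
\bibitem[Yamada and Watanabe(1971)]{YW} Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. \textit{J. Math. Kyoto Univ.}, 11:155--167.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Write $\underline a=\inf_ii\alpha_i>0$ and $\bar a=\sup_ii\alpha_i<\infty$. Positive constants $c,C$ may change between lines and do not depend on $d$, $n$ or $N$. We often use that $\omega_i(k)\leq\min(1,2\alpha_ik)$, and that $\omega_i(k)\geq1/2$ when $\alpha_ik\geq1$.

\subsection{Two lemmas}

Let $\tilde\Prob_\z$ be the law under which $\xi$ has density $k(\z,\cdot)$ with respect to $\gamma$, and let $L=\log k(\z,\xi)$.

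\begin{lemma}\label{lem:mgf}
For $-1<\theta\leq1$, we have $\int k(\z,\xi)^{1+\theta}d\gamma(\xi)=\tilde E_\z e^{\theta L}=e^{\psi_\z(\theta)}$, where
\begin{equation}\label{eq:psi}
\psi_\z(\theta)=\theta dI-\frac d2\log(1+\theta\rho^2)+\frac{\rho^2\theta(1+\theta)}{2(1+\theta\rho^2)}|\z|^2.
\end{equation}
Consequently,
\begin{align}
\psi_\z(\theta)&=\theta\mu(\z)+\tfrac12\theta^2s(\z)^2+\mathcal{O}\{|\theta|^3(d+|\z|^2)\},&&|\theta|\leq1/2,\label{eq:taylor}\\
\int e^{\psi_\z(\theta)}\,d\gamma(\z)&=e^{\theta dI}(1-\rho^2\theta^2)^{-d/2},&&-1<\theta\leq1,\label{eq:avg}\\
\int k(\z,\xi)^\nu\,d\gamma(\xi)&\leq q_\nu^d,&&0<\nu<1.\label{eq:frac}
\end{align}
If \eqref{eq:small} holds and $k_*=(ne^{dI})^{1/2}$, then, also when $\rho$ depends on $d$,
\begin{equation}\label{eq:cheb}
n/k_*\to0,\qquad\varepsilon_d:=\iint k\,\ind(k\leq k_*)\,d\gamma\,d\gamma\to0.
\end{equation}
\end{lemma}

\begin{proof}
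Under $\tilde\Prob_\z$, write $\xi=\rho\z+\sqrt{1-\rho^2}\,\eta$ with $\eta\sim\gamma$. Then
$$
L=dI+\tfrac12(|\xi|^2-|\eta|^2)=dI+\tfrac12\rho^2|\z|^2+\rho\sqrt{1-\rho^2}\,\z\cdot\eta-\tfrac12\rho^2|\eta|^2.
$$
Gaussian integration gives \eqref{eq:psi} and \eqref{eq:avg}, and Taylor expansion gives \eqref{eq:taylor}. At $\theta=\nu-1$ the coefficient of $|\z|^2$ is negative, which gives \eqref{eq:frac}. By \eqref{eq:avg}, $L$ has mean $dI$ and variance $d\rho^2\leq2dI$ under $k\,d\gamma\,d\gamma$. Chebyshev's inequality gives $\varepsilon_d\leq8dI/(dI-\log n)^2\to0$. Finally, \eqref{eq:small} forces $dI\to\infty$ and hence $dI-\log n\to\infty$.
\end{proof}

We study predictive resampling from time $N$ by following one point. Condition on $P_N$, draw $\Y\sim P_N$ independently of $\xi_{N+1},\xi_{N+2},\ldots$, and define
$$
\Z_i=\z_i(\Y),\qquad K_i=k(\Z_{i-1},\xi_i),\qquad R_i=1-\alpha_i+\alpha_iK_i,\qquad\Lambda_i=\frac{p_i(\Y)}{p_N(\Y)}=\prod_{l=N+1}^iR_l.
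$$
Then $\Lambda_i$ is a martingale for the filtration $\mathcal{G}_i$ generated by $\Y$ and $\xi_{N+1:i}$. Integrating over $\Y$ first gives, for measurable $f\geq0$,
\begin{equation}\label{eq:change}
E\{\Lambda_if(\Z_i)\}=\int f\,d\gamma.
\end{equation}

\begin{lemma}\label{lem:limit}
The martingale $\Lambda_i$ is uniformly integrable. Almost surely, $p_i$ converges almost everywhere and in $L_1$ to a density $p_\infty$. This also holds with a different bandwidth in each coordinate.
\end{lemma}

\begin{proof}
From $r\log r\leq r(r-1)$, $E(R_i\mid\mathcal{G}_{i-1})=1$ and \eqref{eq:change},
$$
E(\Lambda_i\log\Lambda_i)-E(\Lambda_{i-1}\log\Lambda_{i-1})=E(\Lambda_{i-1}R_i\log R_i)\leq\alpha_i^2\iint k^2\,d\gamma\,d\gamma.
$$
The integral is finite by \eqref{eq:avg}, applied to each coordinate. As $\sum\alpha_i^2<\infty$, we have uniform integrability. The almost everywhere limit thus satisfies $E\int p_\infty=1$, while $\int p_\infty\leq1$ by Fatou's lemma. So $\int p_\infty=1$ almost surely, and Scheff\'e's lemma applies.
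\end{proof}

\subsection{Theorem \ref{thm:cutoff}}

By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:tv}
\|P_N-P_\infty\|=E\{(1-\Lambda_\infty)_+\mid\xi_{N+1},\xi_{N+2},\ldots\}.
\end{equation}
By \eqref{eq:cdf}, $\Lambda_\infty$ is a fixed function of $\Z_N\sim\gamma$ and the $\xi_i$. This proves the first claim, and allows us to take $n=0$.

By passing to subsequences, it suffices to treat $N=N_d$ with $t_d:=t_d(N)\to t\in[-\infty,\infty]$. We assume until Step~4 that $t$ is finite, so $dI\leq\log N\leq Cd$ for large $d$. Put $S(\z)=(|\z|^2-d)/\sqrt{2d}$ and $S_i=S(\Z_i)$. We will show that
\begin{equation}\label{eq:goal}
\Lambda_\infty-\ind(S_N<t)\to0\quad\text{in probability}.
\end{equation}
Since $S_N$ is independent of the $\xi_i$ and asymptotically standard normal, \eqref{eq:tv} then gives $\|P_N-P_\infty\|\to\Phi(-t)$ in mean.

Fix $\delta\in(0,1)$, and let $\zeta$ be the first $i>N$ with $\Lambda_i\notin[\delta,1/\delta]$. By \eqref{eq:change}, for $f\geq0$,
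\begin{equation}\label{eq:stopped}
E\{\ind(i<\zeta)f(\Z_i)\}\leq\delta^{-1}\int f\,d\gamma.
\end{equation}

\paragraph{Step 1: the length of the scores is almost constant.} Call a quantity negligible if it is $\mathcal{O}(d^{-r})$ for every $r$. We claim that
\begin{equation}\label{eq:frozen}
\sup_{i\geq N}\Prob\left(i<\zeta,\ |S_i-S_N|>3d^{-1/10}\right)\quad\text{is negligible}.
\end{equation}
Let $m=\lceil d^{2/3}\rceil$ and $\theta=d^{-1/2}$, and take $j\leq d-m$. By \eqref{eq:cdf}, $u_i^j=\Phi(Z_i^j)$ is a martingale, since $\xi_i^j$ is independent of $w_i^j$ and the past. Its squared increments are at most $(w_i^j)^2\leq(w_i^j)^{1+\theta}$. Using \eqref{eq:stopped}, and \eqref{eq:avg} in dimension $j-1$, we get
$$
E(u_{i\wedge\zeta}^j-u_N^j)^2\leq\frac{e^{\theta(d-m)I}}{\delta(1-\rho^2\theta^2)^{d/2}}\sum_{l>N}(2\alpha_l)^{1+\theta}\leq C\theta^{-1}N^{-\theta}e^{\theta(d-m)I}\leq C\sqrt d\,e^{-Id^{1/6}}.
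$$
The event $\max_j|Z_N^j|>\log d$ has negligible probability. Outside it, $|Z_i^j-Z_N^j|>1/d$ implies $|u_i^j-u_N^j|\geq e^{-C(\log d)^2}$. By Chebyshev's inequality and a union bound, outside a negligible part of $\{i<\zeta\}$,
$$
\sum_{j\leq d-m}\left|(Z_i^j)^2-(Z_N^j)^2\right|\leq2\log d+1.
$$
The last $m$ coordinates may move, but \eqref{eq:stopped} and the usual $\chi^2$ tail bound give, for every $i\geq N$,
$$
\Prob\Big(i<\zeta,\ \Big|\sum_{j>d-m}(Z_i^j)^2-m\Big|>d^{2/5}\Big)\leq2\delta^{-1}e^{-d^{4/5}/(8m)},
$$
which is negligible. Applying this at times $i$ and $N$ bounds $\big||\Z_i|^2-|\Z_N|^2\big|$ by $3d^{2/5}$, and proves \eqref{eq:frozen}.

\paragraph{Step 2: the effect of one update.} With $R=1-\alpha_i+\alpha_ik(\z,\xi)$, define
$$
h_i(\z)=1-\int\sqrt R\,d\gamma(\xi)=\frac12\int(1-\sqrt R)^2\,d\gamma(\xi).
$$
For $\theta\in[0,1]$ we have
\begin{equation}\label{eq:h}
h_i(\z)\leq\alpha_i,\qquad h_i(\z)\leq\alpha_i^2+\alpha_i^{1+\theta}e^{\psi_\z(\theta)},\qquad h_i(\z)\geq\frac{\alpha_i}8\,\tilde\Prob_\z\{L\geq\log(4/\alpha_i)\}.
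\end{equation}
The first bound follows from $\sqrt R\geq1-\alpha_i$. For the second, $(1-\sqrt R)^2\leq\min\{|R-1|,(R-1)^2\}$, which is at most $\alpha_i^2$ when $k\leq1$ and at most $(\alpha_ik)^{1+\theta}$ otherwise. For the third, $(1-\sqrt R)^2\geq\alpha_ik/4$ when $\alpha_ik\geq4$.

Fix $\epsilon\in(0,1)$, and put $\ell=\sqrt{\log d}$, $\kappa=\rho^2/(\sqrt2\sigma)$ and $\bar L=\{L-\mu(\z)\}/(\sigma\sqrt d)$. Then
\begin{equation}\label{eq:level}
\frac{\log N-\mu(\z)}{\sigma\sqrt d}=\ell+\kappa\{t_d-S(\z)\}.
\end{equation}
For the rest of this step let $|S(\z)|\leq2/\epsilon$, so that $s(\z)^2=\sigma^2d+\mathcal{O}(\sqrt d)$. By \eqref{eq:taylor}, uniformly in such $\z$ and $|\lambda|\leq2\ell$,
\begin{equation}\label{eq:gauss}
\log\tilde E_\z e^{\lambda\bar L}=\lambda^2/2+o(1).
\end{equation}

Let $\mathcal{Z}_-$ be the set of such $\z$ with $\kappa\{t_d-S(\z)\}\geq\epsilon$. For $\theta=\ell/(\sigma\sqrt d)$, equations \eqref{eq:level} and \eqref{eq:gauss} give $N^{-\theta}e^{\psi_\z(\theta)}\leq2d^{-1/2}e^{-\epsilon\ell}$ on $\mathcal{Z}_-$. The second bound in \eqref{eq:h} then gives
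\begin{equation}\label{eq:inner}
\sum_{i>N}\sup_{\mathcal{Z}_-}h_i\leq C/N+C\theta^{-1}d^{-1/2}e^{-\epsilon\ell}\to0.
\end{equation}

Let $\mathcal{Z}_+$ be the set of such $\z$ with $\kappa\{t_d-S(\z)\}\leq-4\epsilon$, and put $N'=\lfloor Ne^{\epsilon\sigma\sqrt d}\rfloor$ and $\lambda=\ell-2\epsilon$. For large $d$, $\z\in\mathcal{Z}_+$ and $N<i\leq N'$, the event $\bar L\geq\lambda$ implies $L\geq\log(4/\alpha_i)$, by \eqref{eq:level}. Tilt $\tilde\Prob_\z$ by $e^{\lambda\bar L}$. By \eqref{eq:gauss}, the moment generating function of $\bar L-\lambda$ under the tilted law tends to that of $\mathcal{N}(0,1)$, uniformly in $\z$. The tilted probability of $\lambda\leq\bar L\leq\lambda+\epsilon$ is therefore bounded below, and
$$
\tilde\Prob_\z(\bar L\geq\lambda)\geq c\,e^{\lambda^2/2-\lambda(\lambda+\epsilon)}\geq c\,e^{-(\ell-\epsilon)^2/2}.
$$
The third bound in \eqref{eq:h} now gives
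\begin{equation}\label{eq:outer}
\inf_{\mathcal{Z}_+}h_i\geq c\,\alpha_i\,d^{-1/2}e^{\epsilon\ell}\quad(N<i\leq N'),\qquad\text{while}\quad\sum_{i=N+1}^{N'}\alpha_i\sim a\epsilon\sigma\sqrt d.
\end{equation}

\paragraph{Step 3: the likelihood ratio.} Define the stopped Hellinger sum $\mathcal{H}=\sum_{i>N}\ind(i\leq\zeta)\,h_i(\Z_{i-1})$. We have $E(\sqrt{\Lambda_i}\mid\mathcal{G}_{i-1})=\sqrt{\Lambda_{i-1}}\{1-h_i(\Z_{i-1})\}$. For $A\in\mathcal{G}_N$, optional stopping and uniform integrability give
$$
\tfrac12E\{(1-\sqrt{\Lambda_\zeta})^2\ind_A\}=E\{(1-\sqrt{\Lambda_\zeta})\ind_A\}=E\Big\{\ind_A\sum_{i>N}\ind(i\leq\zeta)\sqrt{\Lambda_{i-1}}\,h_i(\Z_{i-1})\Big\}.
$$
Hence
\begin{equation}\label{eq:hell}
E(\mathcal{H})\leq\delta^{-1/2},\qquad E\{(1-\sqrt{\Lambda_\zeta})^2\ind_A\}\leq2\delta^{-1/2}E(\mathcal{H}\ind_A).
\end{equation}
The terms of $\mathcal{H}$ with $i>N^3$ have total expectation at most $Ce^{2dI}/N^3\to0$, by \eqref{eq:stopped}, \eqref{eq:avg} and \eqref{eq:h} with $\theta=1$. For the earlier terms, put
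$$
\mathcal{E}=\sum_{N<i\leq N^3}\alpha_i\,\ind\left(i\leq\zeta,\ |S_{i-1}-S_N|>3d^{-1/10}\right).
$$
These weights sum to $\mathcal{O}(d)$, so $E(\mathcal{E})\to0$ by \eqref{eq:frozen}. Now define
$$
A_-=\{|S_N|\leq1/\epsilon,\ \kappa(t-S_N)\geq2\epsilon\},\qquad A_+=\{|S_N|\leq1/\epsilon,\ \kappa(t-S_N)\leq-5\epsilon\}.
$$
For large $d$, on $A_\pm$ every index $N<i\leq\zeta\wedge N^3$ that is not counted in $\mathcal{E}$ has $\Z_{i-1}\in\mathcal{Z}_\pm$.

From \eqref{eq:inner} and $h_i\leq\alpha_i$, we get $E(\mathcal{H}\ind_{A_-})\to0$. By \eqref{eq:hell}, $\Lambda_\zeta\to1$ in probability on $A_-$. Thus $\Prob(A_-,\zeta<\infty)\to0$, and $\Lambda_\infty\to1$ in probability on $A_-$.

On $A_+\cap\{\zeta=\infty,\mathcal{E}\leq1\}$, we have $\mathcal{H}\geq ce^{\epsilon\ell}\to\infty$ by \eqref{eq:outer}, since $N'\leq N^3$. As $E(\mathcal{H})$ is bounded, $\Prob(A_+,\zeta=\infty)\to0$. The maximal inequality and Markov's inequality give
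$$
\Prob(\zeta<\infty,\Lambda_\infty>\sqrt\delta)\leq\Prob\Big(\sup_i\Lambda_i>1/\delta\Big)+\delta^{-1/2}E\{\Lambda_\infty\ind(\Lambda_\zeta<\delta)\}\leq\delta+\sqrt\delta.
$$
Since $\delta$ is arbitrary, $\Lambda_\infty\to0$ in probability on $A_+$. Letting $\epsilon\to0$ proves \eqref{eq:goal}.

\paragraph{Step 4: outside the window.} Choose $M=M_d$ with $t_d(M)\to t'\in\mathbb{R}$. If $t=\infty$, then eventually $M\leq N$. Jensen's inequality gives $E\|P_M-P_N\|\leq E\|P_M-P_\infty\|$, so
$$
E\|P_N-P_\infty\|\leq2E\|P_M-P_\infty\|\to2\Phi(-t'),
$$
and we let $t'\to\infty$. If $t=-\infty$, then eventually $N\leq M$. Splitting according to whether $p_M<\delta p_N$, and using the martingale property on that event, gives
$$
E\int p_N\wedge p_\infty\leq\delta+\delta^{-1}E\int p_M\wedge p_\infty\to\delta+\delta^{-1}\Phi(t').
$$
We let $t'\to-\infty$ and then $\delta\to0$. \qed

\subsection{Proposition \ref{prop:early}}

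By \eqref{eq:frac} and subadditivity of $r\mapsto r^\nu$,
$$
E(R_i^\nu\mid\mathcal{G}_{i-1})\leq(1-\alpha_i)^\nu+q_\nu^d\alpha_i^\nu\leq\exp(-\nu\alpha_i+q_\nu^d\alpha_i^\nu).
$$
Part (a) follows, since $1-E\|P_N-P_\infty\|=E(1\wedge\Lambda_\infty)\leq E\Lambda_\infty^\nu\leq E\Lambda_M^\nu$.

The first inequality in the display also holds at any fixed $\y$. The ratio $Q$ of $p_N(\y)$ to $p_n(\y)\prod_{i=n+1}^N(1-\alpha_i)$ is at least $1$, and
$$
EQ^\nu\leq\exp\Big(2q_\nu^d\sum_{i\leq N}\alpha_i^\nu\Big)\leq\exp(Cq_\nu^dN^{1-\nu}).
$$
As $\nu\to1$, we have $-(\log q_\nu)/(1-\nu)\to I-\rho^2/2>b$. For a fixed $\nu$ close to $1$, we thus have $EQ^\nu\to1$, so $Q\to1$ in probability. \qed

\subsection{Proposition \ref{prop:dp}}

We use the standard bound of predictive risk by mutual information, written $\mathrm{MI}$. The observed and imputed data together form an exchangeable sequence from the model, and $P_\infty$ has density $f_G$. The risks $E\{\mathrm{KL}(f_G,p_i)\}=\mathrm{MI}(G;\Y_{i+1}\mid\Y_{1:i})$ are nonincreasing by exchangeability. The chain rule gives $E\{\mathrm{KL}(f_G,p_N)\}\leq\mathrm{MI}(G;\Y_{1:N})/N$.

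Represent $G$ by its uniform stick-breaking variables and its atoms. Revealing the cluster labels can only increase the information. Let $n_l$ be the size of cluster $l$ and $m_l=\sum_{j\geq l}n_j$, so $E(n_l)\leq E(m_l)=N2^{1-l}$. The ratio of the likelihood of the labels to their marginal probability is at most $\prod_l(1+m_l)$. Given the labels, atom $l$ contributes information $(d/2)\log(1+n_l/\tau)$. By Jensen's inequality,
$$
\mathrm{MI}(G;\Y_{1:N})\leq\sum_{l\geq1}\left\{\log(1+N2^{1-l})+\tfrac d2\log(1+N2^{1-l}/\tau)\right\}\leq Cd(\log N)^2.
$$
Pinsker's inequality completes the proof. \qed

\subsection{Theorem \ref{thm:flow}}

We first show that small weights can be dropped.

\begin{lemma}\label{lem:stab}
Let $U_i$ follow \eqref{eq:chain}, for a finite or infinite sequence of weights in $[0,1]$ that is independent of the $V_i$. Let $U_i'$ start at the same point and use the same $V_i$, but skip the steps with $W_i\leq\epsilon$. If $E\sum W_i^2\leq C_0$ and $E\sum W_i^2\ind(W_i\leq\epsilon)\leq C_0\epsilon$, then the final values satisfy
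$$
E\varphi_\epsilon(U-U')\leq2C_0,\qquad\varphi_\epsilon(x)=(|x|+\epsilon)\log(1+|x|/\epsilon)-|x|.
$$
\end{lemma}

\begin{proof}
Condition on the weights. The difference $\Delta_i=U_i-U_i'$ is a bounded martingale, and $\varphi_\epsilon''(x)=1/(|x|+\epsilon)$. A skipped step therefore increases $E\varphi_\epsilon(\Delta_i)$ by at most $W_i^2/\epsilon$.

At a common step, suppose by symmetry that $x=\Delta_{i-1}\geq0$. Then $x'=\Delta_i=(1-W_i)x+W_iJ$, where $J=H_{\rho_y}(U_{i-1},V_i)-H_{\rho_y}(U_{i-1}',V_i)$ lies in $[0,1]$ and has conditional mean $x$. So $x'\geq0$, and its conditional variance is at most $W_i^2x$. Also
$$
\varphi_\epsilon(x')-\varphi_\epsilon(x)-\varphi_\epsilon'(x)(x'-x)=(x'+\epsilon)\log\frac{x'+\epsilon}{x+\epsilon}-(x'-x)\leq\frac{(x'-x)^2}{x+\epsilon}.
$$
The expected increase is thus at most $W_i^2$. We sum over $i$, use bounded convergence, and average over the weights.
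\end{proof}

For each $\eta>0$, the lemma gives $\Prob(|U-U'|>\eta)\leq2C_0/\varphi_\epsilon(\eta)$, which tends to $0$ with $\epsilon$.

\paragraph{The limit.} For $\epsilon'<\epsilon$, the lemma applies to $\B_T^{\epsilon'}(u)$ and $\B_T^\epsilon(u)$ with $C_0=T$. These variables are therefore Cauchy in probability, and their limit has mean $u$. Put
$$
g(u)=\mathrm{Var}\{H_{\rho_y}(u,V)\}=E\{H_{\rho_y}(u,V)^2\}-u^2.
$$
This is positive on $(0,1)$. It is $2$-Lipschitz, as a difference of two increasing $2$-Lipschitz functions. The martingale $t\mapsto\B_t^\epsilon(u)$ satisfies
$$
\mathrm{Var}\{\B_T^\epsilon(u)\}=(1-\epsilon)\int_0^TEg\{\B_t^\epsilon(u)\}\,dt\geq(1-\epsilon)T\left[g(u)-2\,\mathrm{Var}\{\B_T^\epsilon(u)\}^{1/2}\right].
$$
Letting $\epsilon\to0$ shows that $\mathrm{Var}\{\B_T^*(u)\}$ cannot vanish when $Tg(u)>0$.

\paragraph{The weights.} Since $I>\rho^2/2$, both $\mu=\mu(\x)$ and $s^2=s(\x)^2$ are of exact order $d+|\x|^2$. By \eqref{eq:taylor}, $(L-\mu)/s$ is asymptotically standard normal under $\tilde\Prob_\x$. In particular, $K=e^L\to\infty$ in probability.

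Define $W_i$ also for $i\leq n$, from further independent covariates. For $w\in(0,1)$, put $r=w/(1-w)$ and $b_i=(1-\alpha_i)/\alpha_i$. Then $W_i>w$ exactly when $k(\x,\X_i)>rb_i$. For $M\leq\infty$, a change of measure gives
\begin{equation}\label{eq:count}
\sum_{i\leq M}\Prob(W_i>w)=\tilde E_\x\left[K^{-1}\#\{i\leq M:b_i<K/r\}\right].
\end{equation}
As $b_i\geq i/(2\bar a)$, the integrand is at most $2\bar a/r$. It is also at most $M/K$. As $b_i\sim i/a$, it tends to $a/r$ when $K\to\infty$ and $K/M\to0$. If $(\log M-\mu)/s\to t\in[-\infty,\infty]$, then $|\log(K/M)|\to\infty$ in probability and $\tilde\Prob_\x(K<M)\to\Phi(t)$. Hence
$$
\sum_{i\leq M}\Prob(W_i>w)\to a\Phi(t)\,\frac{1-w}w=a\Phi(t)\int_w^1x^{-2}\,dx.
$$
Moreover, $b_i\geq1$ gives $\sup_i\Prob(W_i>w)\leq\tilde E_\x\{K^{-1}\ind(K>r)\}\to0$.

Assign to step $i$ the time $a\Phi\{(\log i-\mu)/s\}$. The steps $n<i\leq N$ with $W_i>\epsilon$, marked by $(W_i,V_i)$, occur independently with uniformly small probabilities. Their mean measure converges weakly to $dt\,w^{-2}dw\,dv$ on $[a\Phi(t_0),a\Phi(t_1)]\times(\epsilon,1)\times(0,1)$. By the Poisson limit theorem for null arrays \citep[Chapter~16]{Kallenberg}, they converge to a Poisson process with this intensity. The limit has finitely many points with distinct times, and the maps in Definition~\ref{def:flow} are continuous in $(u,w,v)$ for $0<v<1$. The composition over these steps thus converges to $\B_T^\epsilon$ in finite-dimensional distributions.

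Finally, \eqref{eq:count} gives $\sum_i\Prob(W_i>w)\leq2\bar a/w$. Hence, for $0<\epsilon\leq1$,
$$
E\sum_iW_i^2\ind(W_i\leq\epsilon)\leq\int_0^\epsilon2w\sum_i\Prob(W_i>w)\,dw\leq4\bar a\epsilon.
$$
Lemma~\ref{lem:stab} applies with $C_0=4\bar a$, uniformly along the sequence. Letting $\epsilon\to0$ completes the proof. \qed

\subsection{Proposition \ref{prop:bb}}

Given the past and the weight $W_i$, the chain \eqref{eq:chain} satisfies
\begin{equation}\label{eq:drop}
E\{U_i(1-U_i)\}=U_{i-1}(1-U_{i-1})-W_i^2g(U_{i-1}).
\end{equation}
As $g$ is continuous and positive on $(0,1)$, for every $\eta>0$ there is a $C_\eta$ such that
\begin{equation}\label{eq:g}
u(1-u)\leq\eta+C_\eta\,g(u),\qquad u\in[0,1].
\end{equation}

(a) Condition on $\x$ and $\X_{1:n}$, and put $k_l=k(\x,\X_l)$. Each imputed covariate is marginally uniform on $\X_{1:n}$, so
$$
\mathrm{Var}(U_\infty)\leq\frac1n\sum_{l=1}^n\sum_{i\geq1}\min(1,2\bar ak_l/i)^2\leq\frac{4\bar a}n\sum_{l=1}^nk_l.
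$$
The right-hand side tends to $0$ in probability. Indeed, by \eqref{eq:cheb}, $\Prob(\max_lk_l>k_*)\leq n/k_*\to0$ and $E\{k_l\ind(k_l\leq k_*)\}=\varepsilon_d\to0$.

(b) We have $k(\x,\x)=\exp\{dI+\rho|\x|^2/(1+\rho)\}\geq e^{dI}$. So $W_i\geq1/2$ whenever $\X_i=\X_1$ and $n<i\leq M=\lfloor\underline ae^{dI}\rfloor$. Let $J$ be the number of these steps. Given the Dirichlet weight $\pi$ of $\X_1$, it is binomial with parameters $M-n$ and $\pi$. Since $\Prob(\pi\leq\eta/n)\leq\eta$ and $M/n\to\infty$, we have $J\to\infty$ in probability.

Condition on all the covariates. By \eqref{eq:drop}, $E\{U_i(1-U_i)\}$ decreases from a value of at most $1/4$. If $J\geq1$, one of the $J$ steps must then have $Eg(U_{i-1})\leq1/J$. By \eqref{eq:g}, $E\{U_\infty(1-U_\infty)\}\leq\eta+C_\eta/J$. Thus $U_\infty(1-U_\infty)\to0$ in probability, while $EU_\infty=u$. \qed

\subsection{Theorem \ref{thm:joint}}

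The covariate marginals follow \eqref{eq:update}. We define $\Z_i,K_i,R_i,\Lambda_i$ for them as in \eqref{eq:change}, starting at time $n$ with $\X\sim p_n(\x)$. By \eqref{eq:cdf}, $U_i=P_i\{P_n^{-1}(u\mid\X)\mid\X\}$ follows \eqref{eq:chain} with $W_i=\omega_i(K_i)$, and the $V_i$ are independent of the covariate process. Put $m_i(u)=E\{\Lambda_iU_i(1-U_i)\}$.

For a joint density $p$, let $\pi_1(\x,u)$ and $\pi_2(\x,u)$ be the integrals of $p(\x,y)$ over $\{y:P_n(y\mid\x)\leq u\}$ and its complement. Then
$$
D(P)=2\int_0^1\!\!\int\frac{\pi_1\pi_2}{\pi_1+\pi_2}\,d\x\,du,\qquad\text{so}\qquad E\{D(P_i)\}=2\int_0^1m_i(u)\,du.
$$
The integrand is $1$-Lipschitz in each of $\pi_1$ and $\pi_2$, so $D$ is continuous in total variation. By Lemma~\ref{lem:limit}, $E\{D(P_i)\}\to E\{D(P_\infty)\}$.

By \eqref{eq:drop}, $m_{i-1}-m_i=E\{\Lambda_{i-1}R_iW_i^2g(U_{i-1})\}\geq0$. For $n<i\leq M=\lfloor\underline ak_*\rfloor$, we have $R_iW_i^2\geq\alpha_iK_i\ind(K_i>k_*)/4$. Since $K_i$ has conditional mean $1$ and $g\leq1$, equations \eqref{eq:change} and \eqref{eq:cheb} give
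$$
m_{i-1}-m_i\geq\frac{\alpha_i}4\left[E\{\Lambda_{i-1}g(U_{i-1})\}-\varepsilon_d\right].
$$
These decrements sum to at most $1/4$. So for some $i$, the bracket is at most $(\sum_{l=n+1}^M\alpha_l)^{-1}$. By \eqref{eq:g} and monotonicity,
$$
\lim_{i\to\infty}m_i(u)\leq\eta+C_\eta\Big\{\varepsilon_d+\Big(\sum_{l=n+1}^M\alpha_l\Big)^{-1}\Big\}.
$$
This bound does not depend on $u$ or $p_n$. It tends to $\eta$ because $M/n\to\infty$, and $\eta$ is arbitrary. \qed

\subsection{Theorem \ref{thm:freq}}

Put $\beta_i=\prod_{l=i+1}^n(1-\alpha_l)$, and let $Q_i$ have density $k\{\z_{i-1}(\y),\xi_i\}\,p_{i-1}(\y)$. Unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
P_n=\beta_0P_0+\sum_{i=1}^n(\beta_i-\beta_{i-1})Q_i,\qquad P_n\geq\beta_iP_i.
\end{equation}
Let $\Delta=E\|P_n-F_0\|$. Using independent randomization, mark observation $i$ with probability $\min\{1,p_{i-1}(\Y_i)/f_0(\Y_i)\}$. Given the past, the law of $\Y_i$ restricted to this event has density $f_0\wedge p_{i-1}$. The restricted law of $\xi_i$ is therefore bounded above by $\gamma$. By \eqref{eq:unroll},
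$$
\Prob(i\text{ is marked})\geq E\int f_0\wedge(\beta_{i-1}p_{i-1})\geq\beta_{i-1}-E\int(p_n-f_0)_+=\beta_{i-1}-\Delta.
$$

Let $A_i=\{\y:k\{\z_{i-1}(\y),\xi_i\}>k_*\}$, and let $A$ be the union of $A_i$ over marked $i$. Markov's inequality gives $\gamma\{\xi:k(\z,\xi)>k_*\}\leq1/k_*$ for every $\z$, so $E\{F_0(A)\}\leq n/k_*$. On the other hand,
$$
E\{Q_i(A_i^c)\,\ind(i\text{ is marked})\}\leq\iint k\,\ind(k\leq k_*)\,d\gamma\,d\gamma=\varepsilon_d.
$$
It follows that
$$
\Delta\geq E\{P_n(A)-F_0(A)\}\geq\sum_{i=1}^n(\beta_i-\beta_{i-1})(\beta_{i-1}-\Delta)_+-\varepsilon_d-n/k_*.
$$
Since $\alpha_i\to0$, $\sum\alpha_i=\infty$ and $n\to\infty$, both $\beta_0$ and $\max_i(\beta_i-\beta_{i-1})=\max_i\alpha_i\beta_i$ tend to $0$. The sum is thus a Riemann sum for $\int_0^1(\beta-\Delta)_+\,d\beta$. By \eqref{eq:cheb}, we get $\Delta\geq(1-\Delta)^2/2-o(1)$, uniformly in $p_0$ and $f_0$. Solving the quadratic gives the result. \qed

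\subsection{Proposition \ref{prop:tuned}}

Here the constants do not depend on $\rho$ or on the orderings. For large $n$ we have $\beta_0\geq n^{-C}$, and $p_i\geq\beta_0p_0$ for all $i\leq n$.

For large bandwidths, the argument holds for all data. We have $f_0\leq Bp_{i-1}/\beta_0$ and $q_{1/2}^4\leq1-\rho^4/4$. By symmetry of $k$ and \eqref{eq:frac}, the overlap of $Q_i$ with $F_0$ is at most
$$
\int\left[k\{\z_{i-1}(\y),\xi_i\}\,p_{i-1}(\y)f_0(\y)\right]^{1/2}d\y\leq(B/\beta_0)^{1/2}e^{-d\rho^4/16}.
$$
By \eqref{eq:unroll} and subadditivity of the overlap,
$$
1-\|\bar P_n^\rho-F_0\|\leq\beta_0+Mn(B/\beta_0)^{1/2}e^{-d\rho^4/16}.
$$
For a large constant $C_1$, this tends to $0$ uniformly over $\rho^4\geq C_1(\log n)/d$.

Now let $\rho^4<C_1(\log n)/d$, so that $\rho\leq1/2$ for large $d$. With probability at least $1-2B/n$, every observation has $n^{-2}\leq P_0^1(Y^1)\leq1-n^{-2}$. On this event, $p_{i-1}\geq\beta_0p_0$ gives $\Phi(-|\xi_i^1|)\geq\beta_0n^{-2}$, so $|\xi_i^1|\leq C\sqrt{\log n}$ for every $i$, $\rho$ and ordering. The first marginal follows the univariate update, and Pinsker's inequality gives
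$$
\|P_i^1-P_{i-1}^1\|=\alpha_i\left\|\mathcal{N}(\rho\xi_i^1,1-\rho^2)-\mathcal{N}(0,1)\right\|\leq C\alpha_i\rho\sqrt{\log n}.
$$
Summing over $i$, we get $\|P_n^1-P_0^1\|\leq C(\log n)^{7/4}d^{-1/4}\to0$. The same bound holds for the average over orderings. The result follows because taking a marginal cannot increase total variation. \qed

\end{document}
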